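# From Unlabeled Trajectories to Specialist Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Which tasks lie behind a collection of trajectories, and which latent variables does each task use? Existing guarantees for task-relevant representations require the task variables to be observed. We prove that the trajectories alone suffice. In our setting, hidden task outcomes decide through an unknown rule which trajectories are recorded. For generic task functions, the recorded distribution identifies the number of tasks, the time steps of each task, and the representation that each task reads at each step. Tasks may overlap and may outnumber the latent dimensions. The result needs no labels, interventions, independent latents, or invertible estimator. It holds at every Hölder smoothness above one, including infinite smoothness, and fails for merely continuous models. At finite smoothness and fixed dimensions, we also prove a sample bound that is polynomial in the horizon and the number of tasks.

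## 1 Introduction

Any one task uses a small part of the state of the world. A generalist model encodes the whole state, and a specialist should keep only the part that its task needs. Identifiability asks whether the data determine that part. For nonlinear latent models, the default answer is no (Hyvärinen & Pajunen, 1999; Locatello et al., 2019).

Positive results rely on additional structure. Temporal nonlinear ICA uses independent sources and an invertible mixing (Hyvärinen & Morioka, 2017). Causal representation learning uses interventions (von Kügelgen et al., 2023) or pairwise interactions between groups of variables (Morioka & Hyvärinen, 2024). Multi-task disentanglement uses labels and sparse linear predictors (Lachapelle et al., 2023).

Zheng et al. (2026a) recently posed the task-relevant problem in a nonparametric setting, with tasks modeled as colliders across time steps. They recover the steps of a task by conditioning on the task variable, and its latents by making the Jacobian of that variable sparse. Both guarantees therefore need the task variables. The second also assumes a support inclusion that involves the estimated model, and the finite-sample regime is left open.

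Large collections of videos and demonstrations carry no task variables. The tasks affect them only through selection: a trajectory was kept because it achieved something. Selection structure has been studied for directly observed variables (Zheng et al., 2024; Qiu et al., 2024). The question that joins these two lines of work is:

> *Are tasks and their representations identifiable when neither the tasks nor the latent variables are observed?*

**Contributions.** We show that they are, for generic task functions. Every model that fits the data must contain, for each true task, a task that reads all of its features (Section 3). The most specialized such model recovers the number of tasks, their steps, and their representations. Counterexamples show why our conditions are needed (Section 4). We then prove recovery from polynomially many trajectories (Section 5). To our knowledge, these are the first guarantees of this kind with hidden tasks.

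## 2 Preliminaries

We observe $o_t=f_t(s_t)$ for $t\in[T]$. The state $s_t$ lies in a connected open set $\mathcal S_t\subseteq\mathbb R^d$, and $f_t$ is an unknown $C^\infty$ diffeomorphism onto its image. Before selection, the trajectory $s=(s_1,\dots,s_T)$ has a density proportional to $\exp\sum_{B\in\mathcal B}b_B(s_B)$. The functions $b_B$ are unknown, and $\mathcal B$ is a fixed family of *blocks* covering $[T]$. Consecutive pairs give Markov dynamics, with arbitrary disconnections. Singletons give independent steps.

**Definition 1 (View).** A view is a map $\Phi(s)=(\phi_1(s_1),\dots,\phi_T(s_T))$ in which each encoder $\phi_t:\mathcal S_t\to\mathbb R^{k_t}$, $k_t\ge0$, has a Jacobian of full row rank. Its *steps* are $\{t:k_t>0\}$, and its *dimension* is $\sum_tk_t$. Its *space* at $s$ is the row space of $D\Phi(s)$.

There are $M$ binary tasks, independent given $s$. Task $i$ has a view $\Phi_i$ with steps $U_i$, dimension $k_i=\sum_tk_{i,t}\ge1$, and space $E_i(s)$. It succeeds with probability

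$$\mathbb P(g_i=1\mid s)=w_i(\Phi_i(s)),\qquad w_i=\operatorname{sig}\circ\,\ell_i,$$

where $\operatorname{sig}$ is the logistic function and $\ell_i:\mathbb R^{k_i}\to\mathbb R$. The task-relevant latents of Zheng et al. (2026a) are the case $\phi_{i,t}(s_t)=s_{t,I_{i,t}}$ for index sets $I_{i,t}\subseteq[d]$.

A trajectory is kept with probability $\kappa(g)$, where $\kappa:\{0,1\}^M\to[0,1]$ is unknown. Kept trajectories have density

$$p(s)\ \propto\ e^{\sum_Bb_B(s_B)}\sum_{g}\kappa(g)\prod_{i=1}^M w_i(\Phi_i(s))^{g_i}\bigl(1-w_i(\Phi_i(s))\bigr)^{1-g_i}.\tag{1}$$

The *all-success rule* $\kappa(g)=\prod_ig_i$ keeps trajectories that achieve every task. The rule $\kappa(g)=\frac1M\sum_ig_i$ gives an unlabeled mixture of single-task demonstrations.

Fix $\beta\in(1,\infty]$. All encoders, logits $\ell_i$, and functions $b_B$ are locally in $C^\beta$. For finite $\beta$, this means that their derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$.

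The learner sees only the observations of kept trajectories. A *fitted model* is any $C^\beta$ model of the form (1), written on the observations, that has the same distribution. It has its own number of tasks $\hat M$, views, logits, dynamics, and rule. Composing it with the maps $f_t$ gives a model on $s$, since the Jacobian factors are absorbed into the blocks. We therefore compare all models in the coordinates $s$.

**Remark 1 (Where are the actions?).** Equation (1) is a reduced form of the collider model $s_t\to a_t\to g_i$. With a deterministic policy, $\phi_{i,t}$ is the part of the action that task $i$ reads. Recorded continuous actions can be appended to $s_t$. Noise that reaches only one task is absorbed into $w_i$. Hidden noise shared between tasks, or between a task and the dynamics, is not covered.

## 3 Detecting Hidden Tasks

### 3.1 Conditions on the Ground Truth

**Assumption 1 (Distinct tasks).**

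- (a) The rule $\kappa$ depends on every $g_i$.
- (b) No $U_i$ is contained in a block.
- (c) On a connected dense open set of trajectories, $E_i(s)\not\subseteq E_{i'}(s)$ for all $i\ne i'$.

**Assumption 2 (Generic task functions).** Each logit is $\ell_i=\ell_i^0+\sigma Z_i$, where $\ell_i^0\in C^\beta$ and $\sigma>0$ are arbitrary. The $Z_i$ are independent centered stationary Gaussian fields, and the rest of the model is fixed before they are drawn. For $\beta=\infty$, the spectral density is $e^{-|\omega|^2}$. For $\beta<\infty$, it is the Matérn density $(1+|\omega|^2)^{-\nu-k_i/2}$, where

$$\beta<\nu<\beta+\alpha,\qquad \alpha:=\min(1,\beta-1).$$

In both cases the sample paths lie in $C^\beta$.

**Discussion on Assumptions.** Neither assumption refers to the estimator. With Markov dynamics, (b) says that each task involves two nonadjacent steps. This always holds in the setting of Zheng et al. (2026a), where a task spans at least two segments of length at least two. For coordinate views, (c) says that the pairs $(t,j)$ read by one task are not all read by a single other task. Two tasks may have exactly the same steps.

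Assumption 2 is an arbitrarily small perturbation of an arbitrary model, as in smoothed analysis (Spielman & Teng, 2004).

### 3.2 What Every Fitted Model Contains

**Theorem 1.** *Under Assumptions 1 and 2, the following holds almost surely. For every fitted model, every true task $i$, and every $s$, some fitted task $j$ satisfies*

$$E_i(s)\subseteq\hat E_j(s).$$

**Proof Sketch.** The difficulty is that fitted encoders can be tailored to the true task functions. However, each encoder sees one step, while a task couples several.

For finite $\beta$, we zoom in on a point. To an order beyond $\beta$, the nonlinearity of the encoders contributes only polynomials and single-step functions. An oscillating test function removes these and every fitted task that does not contain $E_i$. It does not remove task $i$ (Appendix A.2).

For $\beta=\infty$, a failure of containment forces an algebraic constraint on the derivatives of $w_i$. We vary two steps over an $N\times N$ grid. This gives $N^2$ constraints, while the encoders supply only $O(N)$ unknowns (Appendix A.3).

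**Implication.** A fitted model can merge tasks or give them irrelevant features, as a generalist does. It cannot imitate a task by combining tasks that each miss one of its features, however many it uses. No regularization has been applied so far.

## 4 Learning Task Structure and Representation

### 4.1 The Most Specialized Model

Theorem 1 suggests a regularizer that penalizes large tasks first.

**Definition 2 (Specialization order).** Let $n_r$ and $\hat n_r$ count the tasks of dimension $r$ in two models. The second model is *at least as specialized* as the first if all counts agree, or if $\hat n_r<n_r$ at the largest $r$ where they differ.

A sufficient condition is $\sum_j\Lambda^{\hat k_j}\le\sum_i\Lambda^{k_i}$ for some $\Lambda>M$. The true model is itself a fitted model, so minimizing in this order meets the hypothesis of the next theorem without knowledge of $M$.

**Theorem 2.** *Under Assumptions 1 and 2, almost surely every fitted model that is at least as specialized as the true model has $\hat M=M$. Moreover, there is a permutation $\pi$ such that, for all $i$ and $t$:*

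1. *$\hat k_{\pi(i),t}=k_{i,t}$, and in particular $\hat U_{\pi(i)}=U_i$;*
2. *$\hat E_{\pi(i)}(s)=E_i(s)$ for all $s$;*
3. *locally, $\hat\phi_{\pi(i),t}=h_{i,t}\circ\phi_{i,t}$ for a diffeomorphism $h_{i,t}$. This holds globally when both encoders have connected level sets.*

**Proof Sketch.** The largest true tasks must be contained in fitted tasks, and no larger fitted tasks are available. They are therefore matched exactly. Assumption 1(c) prevents smaller tasks from lying inside them, so the matching continues downward (Appendix A.4).

**Corollary 1.** *In Theorem 2, suppose $\mathcal S_t=\mathbb R^d$ and $\phi_{i,t}=s_{t,I_{i,t}}$. Suppose the fitted encoders are coordinate subsets $\hat s_{t,\hat I_{j,t}}$ of a diffeomorphism $s_t\mapsto\hat s_t$ of $\mathbb R^d$. Then $\hat s_{t,\hat I_{\pi(i),t}}$ is an invertible function of $s_{t,I_{i,t}}$.*

*Every such model has a coordinate that is an invertible function of $s_{t,j}$ if and only if the sets $I_{i,t}$ containing $j$ intersect in $\{j\}$. An empty family has intersection $[d]$.*

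**Implication.** Both the temporal task structure and the task-relevant latents are recovered from one unlabeled distribution. The number of tasks is not limited by the dimension. For example, take two independent steps with $d=2$. Let $M$ tasks read the projections of both states onto $M$ distinct lines. All $M$ features are identified through any unknown $f_t$, however large $M$ is.

### 4.2 Limits of Identifiability

**Proposition 1.** *Consider the all-success rule.*

1. *A task whose steps lie in a block can be removed without changing $p$. So can a task that reads a subset of another task's features.*
2. *Without Assumption 2, Theorem 2 can fail although Assumption 1 holds.*
3. *If two tasks read a common coordinate, some fitted model has fewer task–latent edges than the true one.*
4. *Let $s\in[0,1]^{dT}$, and allow encoders and logits that are merely continuous. One fixed family of $2dT+1$ tasks, each reading one scalar per step, then fits every positive continuous density by a choice of logits alone.*

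A task on which $\kappa$ does not depend also leaves no trace. Thus no part of Assumption 1 can simply be dropped. Item 3 shows that counting edges is the wrong regularizer when tasks are hidden. Item 4 shows that some smoothness is essential.

## 5 Learning from Finite Samples

Let $\beta<\infty$ and let the dynamics be Markov. Each step is now given in coordinates on $[0,1]^d$, such as the invertible but entangled code of a generalist model. We again call these coordinates $s_t$. For subspaces with orthogonal projectors $\Pi_E$ and $\Pi_F$, define

$$\operatorname{gap}(E,F)=\|(I-\Pi_F)\Pi_E\|.$$

This vanishes exactly when $E\subseteq F$.

Fix $k$, $L$, and $K\ge2$. Let $\mathcal M$ contain the models with at most $K$ tasks, each of dimension at most $k$, that satisfy the following bounds:

- The views and the functions $b_B$ have $C^\beta$ norm at most $L$.
- The logits have $C^\beta$ norm at most $L$ on the ball of radius $L+1$.
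- The Jacobians of the views have singular values at least $1/L$.

The rule $\kappa$ is unrestricted. The true model is *$K$-regular* if it lies in $\mathcal M$ and the following quantities are at least $1/K$ for all $s$, $i$, and $i'\ne i$:

$$\operatorname{gap}(E_i(s),E_{i'}(s)),\qquad p_{U_i}(s_{U_i}),\qquad \bigl|\mathbb P(g_i=1\mid s_{U_i},\text{kept})-w_i(\Phi_i(s))\bigr|.$$

Here $p_U$ is the marginal density of the steps in $U$. The last quantity measures how much selection changes the success rate. It is at least a constant for the all-success rule, and at least a constant times $1/M$ for the mixture rule.

> **Algorithm 1: Hidden task discovery**
>
> **Input:** $n$ independent kept trajectories.
>
> 1. Consider all axis-parallel boxes that constrain at most $k$ steps.
> 2. Keep the models in $\mathcal M$ whose probability for every such box is within $n^{-1/3}$ of its empirical frequency.
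> 3. Return a most specialized remaining model.

**Theorem 3.** *Suppose Assumptions 1(b) and 2 hold, $T\le K$, and $\sigma\ge1/K$. There are constants $a=a(d,k,\beta,\nu)$ and $C=C(d,k,\beta,\nu,L)$ such that the following holds for $n\ge CK^a$.*

*With probability at least $1-1/K$ over the perturbation and the sample, if the true model is $K$-regular, then Algorithm 1 returns $M$ tasks and some permutation $\pi$ satisfies*

$$\hat k_{\pi(i),t}=k_{i,t},\qquad \sup_s\bigl\|\Pi_{\hat E_{\pi(i)}(s)}-\Pi_{E_i(s)}\bigr\|\le 1/K\qquad\text{for all }i,t.$$

**Proof Sketch.** The test function from Theorem 1 involves only the steps of one task. Its error, relative to the density, is polynomial in the number of tasks and blocks. We can therefore integrate out all other steps and work with low-dimensional marginals (Appendix A.6).

**Implication.** The sample size is polynomial in the horizon, the number of tasks, the inverse margins, and the inverse accuracy. This holds even though the selection rule has $2^M$ unknown values.

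## 6 Conclusion and Discussion

Selection by hidden tasks generically determines both the task structure and the task-relevant representations. Several limits remain. The guarantees are generic, and we do not characterize the exceptional models. We identify what each task reads, but not its success function, since single-step factors can move into the dynamics. Smoothness $0<\beta\le1$ is unresolved. Finally, Theorem 3 is a statistical result: its exponent grows with $d$ and $k$, and we give no efficient implementation of Algorithm 1.

# Appendices

## A Proofs

### A.1 Notation

The *terms* of a model are the functions $b_B(s_B)$ and $\ell_i\circ\Phi_i$. Each has the form $v\circ\Psi$ for a view $\Psi$. The view of a block consists of all its coordinates. Assumption 1(b) says that the gap from $E_i(s)$ to the space of any block equals one.

The space of a view is a direct sum over steps. Hence the gap from $E_i(s)$ to another view's space depends only on $s_{U_i}$, and it is unchanged when both spaces are restricted to those steps. We also use three standard facts:

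- The gap satisfies the triangle inequality.
- If $\operatorname{gap}(E,F)<1$, then $\dim E\le\dim F$.
- If $\dim E=\dim F$, then $\operatorname{gap}(E,F)=\|\Pi_E-\Pi_F\|$.

Define

$$\lambda_i(s)=\mathbb P(g_i=1\mid s,\text{kept})-w_i(\Phi_i(s)).$$

This is the derivative of the logarithm of the sum in (1) with respect to the value of $\ell_i$. By Assumption 1(a), the derivative of that sum with respect to $w_i$ is a nonzero polynomial in the other success probabilities. At a fixed $s$, these probabilities have a joint density. Thus, almost surely,

$$\lambda_i(s)\ne0\quad\text{for all }i\text{ and all rational }s.\tag{2}$$

### A.2 Proof of Theorem 1 for Finite Smoothness

The density of a model with at most $m$ terms is $q=R(v_1\circ\Psi_1,v_2\circ\Psi_2,\dots)$. The function $R$ is a nonnegative combination of products of exponentials and logistic functions, with one factor per variable. Each derivative of such a factor is bounded by a constant times the factor. Therefore

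$$|\partial_jR|\le R,\qquad|\partial^\mu R|\le C_{|\mu|}R\quad\text{for every multi-index }\mu,\tag{3}$$

with constants independent of $m$ and $\kappa$.

Fix $s$ and a set of steps $U$. Let $x$ range over displacements of these steps with $|x|\le r\le1/m$. Write $J_j$ for the Jacobian of $\Psi_j$ at $s$ with respect to $s_U$. Suppose the views have $C^\beta$ norm at most $L$ on this ball. Suppose also that each $v_j$ has norm at most $L$ on a convex set containing all points $\Psi_j(s+x)$ and $\Psi_j(s)+J_jx$. Constants below depend only on $L$, $\beta$, $\nu$, $d|U|$, and the dimensions of the views.

**Lemma 1 (Local form).** *Let $W=m^{\beta+2}q(s)$, and let $c_j$ be the value of $\partial_jR$ at $s$. Then*

$$q(s+x)=P(x)+\sum_{t\in U}e_t(x_t)+\sum_jc_j\,v_j\bigl(\Psi_j(s)+J_jx\bigr)+O\bigl(W|x|^{\beta+\alpha}\bigr).$$

*Here $P$ is a polynomial of degree at most $\lceil\beta\rceil$ with coefficients $O(W)$. The absolute values of the summands in the two sums add up to $O(W)$.*

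*Proof.* Consider one term and drop its index. Taylor's theorem gives

$$\Psi(s+x)=\Psi(s)+H(x)+e(x),\qquad v(\Psi(s)+y)=Q(y)+\rho(y),$$

where $H$ and $Q$ are polynomials, and

$$e(x)=O(|x|^\beta),\qquad\rho(y)=O(|y|^\beta),\qquad\nabla\rho(y)=O(|y|^{\beta-1}).$$

Each coordinate of $e$ depends on a single step. Since $H(x)+e(x)=Jx+O(|x|^{1+\alpha})$, we have

$$\rho(H+e)=\rho(Jx)+O(|x|^{\beta+\alpha}),\qquad Q(H+e)=Q(H)+\nabla Q(0)\cdot e+O(|x|^{\beta+1}).$$

Thus term $j$ equals $P_j(x)+\delta_j(x)+O(|x|^{\beta+\alpha})$, where $P_j=Q_j\circ H_j$ is a polynomial and

$$\delta_j(x)=\nabla Q_j(0)\cdot e_j(x)+\rho_j(J_jx)=O(|x|^\beta).$$

By (3), $R$ changes by a bounded factor when each argument changes by $O(1/m)$. Expanding $R$ gives

$$q(s+x)=R\bigl((P_j(x))_j\bigr)+\sum_jc_j\delta_j(x)+O\bigl(m^2q(s)|x|^{\beta+\alpha}\bigr).$$

The first summand has derivatives $O(W)$ up to order $\lceil\beta\rceil+1$. Replace it by its Taylor polynomial of degree $\lceil\beta\rceil$. Finally, substitute $\rho_j(J_jx)=v_j(\Psi_j(s)+J_jx)-Q_j(J_jx)$, and collect the polynomials and the single-step functions. ∎

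Now fix a true task $i$ and a second model with density $\hat p$. Let $m$ bound the number of terms in the two models together. In this subsection, put $U=U_i$ and $k=k_i$. Let $J$ be the Jacobian of $\Phi_i$ at $s$ with respect to $s_U$, and suppose its singular values lie in $[1/L,L]$.

Fix $\gamma\in(0,1]$ and $0<h\le r^2$. With $c$ a small constant, define for $l=1,\dots,N$

$$N=mk,\qquad\theta=c\gamma N^{-k^2},\qquad\omega_l=\bigl(1,\tfrac lN,\dots,(\tfrac lN)^{k-1}\bigr),\qquad\xi_l=\frac{2}{\theta h}J^\top\omega_l.$$

Choose a Schwartz function $\chi$ whose Fourier transform $\hat\chi$ is supported in the unit ball and equals one on the ball of radius $1/2$. Put $\chi_h(x)=h^{-d|U|}\chi(x/h)$, and define

$$\mathcal T_lq=\int_{|x|\le\sqrt h}q(s+x)\chi_h(x)e^{-\mathrm i\xi_l\cdot x}dx,\qquad Y_l=\int_{|x|\le\sqrt h}\ell_i(\Phi_i(s)+Jx)\chi_h(x)e^{-\mathrm i\xi_l\cdot x}dx.$$

Given $s_U$, $m$, $L$, $\gamma$, and $h$, the variables $Y_l$ do not depend on the second model.

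**Lemma 2 (Isolating one task).** *Suppose the gap from $E_i(s)$ to the space of every other true term, and of every term of the second model, is at least $\gamma$. Then there is an index $l$, determined by $s_U$ and the views, such that*

$$\mathcal T_l(p-\hat p)=p(s)\lambda_i(s)Y_l+O\bigl(m^{\beta+2}(p(s)+\hat p(s))h^{\beta+\alpha}\bigr).\tag{4}$$

*Proof.* Let $F$ be one of these spaces, restricted to $U$. Any $k$ of the vectors $\omega_l$ form a Vandermonde matrix whose inverse has norm $O(N^{k^2})$. If $k$ of the vectors $J^\top\omega_l$ were within $\theta$ of $F$, then the gap from $E_i(s)$ to $F$ would be $O(c\gamma)$. This is less than $\gamma$ for small $c$.

Each $F$ therefore excludes at most $k-1$ indices. Since $N>m(k-1)$, some $\xi_l$ has distance at least $2/h$ from every $F$. The Fourier transform of $\psi(x)=\chi_h(x)e^{-\mathrm i\xi_l\cdot x}$ then vanishes on a neighborhood of every $F$.

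It follows that $\psi$ integrates to zero against polynomials. Its integral over each translate of $F^\perp$ also vanishes, so it integrates to zero against any bounded function of $\Pi_Fx$. This includes all single-step functions, because every step belongs to a block.

Apply Lemma 1 to $p$ and $\hat p$. Apart from the remainders and the summand of task $i$, every summand is of one of these types. Extend each nonpolynomial summand by zero as a function of its own argument. Restricting the integral to $|x|\le\sqrt h$ then introduces an error $O(Wh^{\beta+\alpha})$, by the rapid decay of $\chi$. The remainders contribute the same order. The coefficient of task $i$ is $p(s)\lambda_i(s)$. ∎

**Lemma 3 (The task leaves a signal).** *If $h/\theta$ is below a sufficiently small constant, then for all $u>0$,*

$$\mathbb P(|Y_l|\le u)\le\frac{Cu}{\sigma h^\nu\theta^{\nu+k/2}}.$$

*Proof.* Without the restriction $|x|\le\sqrt h$, the centered Gaussian part of $Y_l$ has second moment

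$$\sigma^2\int(1+|\omega|^2)^{-\nu-k/2}\bigl|\hat\chi\bigl(h(\xi_l-J^\top\omega)\bigr)\bigr|^2d\omega.$$

The last factor equals one on the ball of radius $1/(2Lh)$ around $2\omega_l/(\theta h)$. On that ball, $|\omega|=O(1/(\theta h))$. The second moment is therefore at least a constant times $\sigma^2h^{2\nu}\theta^{2\nu+k}$.

By stationarity and rapid decay, the restriction changes the variable by $O(\sigma h^{2\nu+k})$ in $L^2$. This is negligible when $h/\theta$ is small. Hence the real or imaginary part of $Y_l$ is Gaussian with standard deviation at least a constant times $\sigma h^\nu\theta^{\nu+k/2}$. Bounding its density proves the claim. ∎

*Proof of Theorem 1 for $\beta<\infty$.* Suppose a fitted model violates the conclusion at some point. By continuity, it does so on an open set. Choose a rational $s$ in this set at which Assumption 1(c) holds. Lemma 2 applies at $s$ for some integers $m,L$ and some rational $\gamma>0$.

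Since $p=\hat p$, equations (2) and (4) give an integer $C'$ such that

$$\min_l|Y_l|\le C'h^{\beta+\alpha}\quad\text{for all rational }0<h\le1/C'.$$

For fixed $(i,s,m,L,\gamma,C')$, Lemma 3 bounds the probability of this event by $O(h^{\beta+\alpha-\nu})$ for every small rational $h$. Since $\nu<\beta+\alpha$, the probability is zero. There are countably many such tuples. ∎

### A.3 Proof of Theorem 1 for Infinite Smoothness

Let $D=dT$. An *$r$-jet* is a Taylor polynomial of degree $r$. Write $\mathfrak m$ for the ideal of formal power series with zero constant term.

**Lemma 4 (Elimination).** *There is an integer $r=r(D,m)\ge1$ with the following property. Let $\varphi,c_1,\dots,c_m\in\mathbb R[[x_1,\dots,x_D]]$, and let $X_1,\dots,X_m$ be formal vector fields. Suppose $\varphi(0)=0$ and $(X_j\varphi)(0)\ne0$ for all $j$. Then, for some $n\le r$, there are no series $u_j$ with*

$$X_ju_j=0\ \text{ for all }j,\qquad\varphi^n\equiv\sum_jc_ju_j\pmod{\mathfrak m^{r+1}}.$$

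*Proof.* Suppose there is a counterexample for every $r$. Let $\mathbb F$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on the values of $r$. It is a field of characteristic zero.

Taken coefficient by coefficient, the counterexamples define $\varphi,c_j,X_j$ over $\mathcal O=\mathbb F[[x]]$, with $\varphi(0)=0$ and $(X_j\varphi)(0)\ne0$. Each coefficient identity involves finitely many coefficients and holds for all large $r$. Thus, for every $n$, there are $u_j\in\mathcal O$ with

$$X_ju_j=0,\qquad\varphi^n=\sum_jc_ju_j.\tag{5}$$

Let $\mathcal D$ be the ring of differential operators with coefficients in $\mathcal O$. Take $A\in\mathcal D$ and a vector field $X$. Define $A_0=A$ and $A_{l+1}=XA_l-A_lX$. By induction, $X^lA\equiv A_l$ modulo the left ideal $\mathcal DX$.

Each $A_l$ has order at most that of $A$. These operators therefore lie in a finitely generated module over the Noetherian ring $\mathcal O$. Hence $A_e=\sum_{l<e}a_lA_l$ for some $e\ge1$ and $a_l\in\mathcal O$. The operator

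$$Q=X^e-\sum_{l<e}a_lX^l$$

satisfies $QA\in\mathcal DX$.

Apply this construction successively with $X=X_j$ and $A=Q_{j-1}\cdots Q_1c_j$, where $c_j$ acts by multiplication. We obtain operators $Q_j$ of orders $e_j$. Their product $P=Q_m\cdots Q_1$ satisfies $Pc_j\in\mathcal DX_j$ for every $j$, so it annihilates the right side of (5).

However, $P$ equals $X_m^{e_m}\cdots X_1^{e_1}$ plus operators of lower order. For $n=\sum_je_j$, this gives

$$(P\varphi^n)(0)=n!\prod_j\bigl((X_j\varphi)(0)\bigr)^{e_j}\ne0,$$

a contradiction. ∎

We use the following facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998).

- Projections are semialgebraic and do not increase dimension.
- The dimension of a family is at most that of its base plus the largest dimension of a fiber.
- A set with empty interior has lower dimension and Lebesgue measure zero.
- A family of nonempty sets over an open base has a selection that is $C^1$ on some nonempty open subset.

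**Lemma 5 (One constraint per trajectory).** *Let $R$ be a polynomial in $m$ variables, and let $r=r(D,m)$. Fix the $r$-jets at $0$ of functions $A_0,A_1$ and views $\Phi,\Psi_1,\dots,\Psi_m$. Suppose $A_1(0)\ne0$, and the space of $\Phi$ at $0$ is contained in that of no $\Psi_j$. Consider the $r$-jets $w$ at $\Phi(0)$ for which*

$$A_0+A_1\cdot(w\circ\Phi)\equiv R(v_1\circ\Psi_1,\dots,v_m\circ\Psi_m)\pmod{\mathfrak m^{r+1}}\tag{6}$$

*holds for some jets $v_j$. They form a semialgebraic set of codimension at least one.*

*Proof.* Represent all jets by polynomials. The set is a projection of an algebraic set. If it has interior, the $v_j$ can be chosen as $C^1$ functions of $w$ near some jet $w_0$.

A real vector space is not a finite union of proper subspaces. We can therefore choose $\omega$ so that the gradient at $0$ of $\varphi=\langle\omega,\Phi-\Phi(0)\rangle$ lies outside the space of every $\Psi_j$. Let $X_j(x)$ be the orthogonal projection of this gradient onto $\ker D\Psi_j(x)$. This vector field is analytic near $0$, annihilates $\Psi_j$, and satisfies $(X_j\varphi)(0)\ne0$.

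For each $n\le r$, differentiate (6) at $w_0$ in the direction $y\mapsto\langle\omega,y-\Phi(0)\rangle^n$. This gives

$$\varphi^n\equiv\sum_jc_j\cdot(\dot v_j\circ\Psi_j)\pmod{\mathfrak m^{r+1}},\qquad c_j=\frac{\partial_jR(v_1\circ\Psi_1,\dots,v_m\circ\Psi_m)}{A_1}.$$

The $c_j$ do not depend on $n$, and $X_j(\dot v_j\circ\Psi_j)=0$. This contradicts Lemma 4. ∎

*Proof of Theorem 1 for $\beta=\infty$.* Fix $i$ and condition on the other Gaussian fields. The right side of (1) is $A_0+A_1\cdot(w_i\circ\Phi_i)$ for fixed smooth functions $A_0,A_1$. By (2), $A_1$ is nonzero at every rational point.

The jets of $w_i$ at finitely many distinct points have a joint density. Indeed, a nontrivial linear combination of derivatives of $Z_i$ at points $y_a$ has variance

$$\int\Bigl|\sum_aP_a(\omega)e^{\mathrm i\omega\cdot y_a}\Bigr|^2e^{-|\omega|^2}d\omega>0,$$

where the polynomials $P_a$ are not all zero. Adding $\ell_i^0$ and applying $\operatorname{sig}$ act diffeomorphically on jets.

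Fix the *shape* of a fitted model, meaning $\hat M$ and all $\hat k_{j,t}$. Any constant multiple of its density is a fixed polynomial $R$ in the functions $e^{\hat b_B}$, the functions $\hat w_j\circ\hat\Phi_j$, and $2^{\hat M}$ constants. Regard each constant as a function of a view of dimension zero, and take $r$ from Lemma 5.

Let $n_0$ be the number of Taylor coefficients, up to order $r$, of all the fitted encoders at one trajectory. Let $n_1$ be the dimension of the space of $r$-jets of $w_i$. Put $N=n_0+1$.

By Assumption 1(b), $U_i$ contains two steps $t$ and $t'$. A *grid* consists of $N$ rational values of $s_t$, $N$ rational values of $s_{t'}$, and one rational value of each other step. We require $\Phi_i$ to take distinct values at the resulting $N^2$ trajectories. Every nonempty open set contains a grid, since $\phi_{i,t}$ and $\phi_{i,t'}$ are open maps.

Each fitted encoder depends on one step. The jets of all these encoders on a grid are therefore described by at most $n_0N$ numbers. Fix these numbers so that the Jacobians have full rank and containment fails at every grid point. By Lemma 5, each of the $N^2$ jets of $w_i$ must then lie in a set of dimension at most $n_1-1$.

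Now let the numbers vary over all such choices. The compatible tuples of jets of $w_i$ lie in a semialgebraic set of dimension at most

$$n_0N+(n_1-1)N^2<n_1N^2.$$

This set has probability zero, and there are countably many shapes and grids. If containment fails at one point, it fails on an open set and hence on a grid. This proves the theorem. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Lemma 6 (Matching).** *Let $E_1,\dots,E_M$ and $F_1,\dots,F_{\hat M}$ be nonzero subspaces, with the second family at least as specialized as the first. Let $0\le\tau<1$, and suppose $\operatorname{gap}(E_i,E_{i'})>2\tau$ for $i\ne i'$. Suppose each $i$ has some $j$ with $\operatorname{gap}(E_i,F_j)\le\tau$. Then this $j$ is unique, and $i\mapsto j$ is a bijection that preserves dimension.*

*Proof.* Say that $F_j$ is matched to $E_{i'}$ if they have equal dimension and gap at most $\tau$. In that case no other $E_i$ has $\operatorname{gap}(E_i,F_j)\le\tau$, since the triangle inequality would give $\operatorname{gap}(E_i,E_{i'})\le2\tau$.

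Proceed downward in $r$. Assume the spaces of dimension above $r$ in the two families are matched bijectively. Take an $E_i$ of dimension $r$ and an $F_j$ with $\operatorname{gap}(E_i,F_j)\le\tau$. Then $\dim F_j\ge r$. All larger spaces are already matched, so $\dim F_j=r$. Distinct $E_i$ receive distinct $F_j$, which gives $\hat n_r\ge n_r$. The counts above $r$ agree, so Definition 2 forces equality. This completes the induction. Uniqueness follows from the first paragraph. ∎

*Proof of Theorem 2.* Apply Theorem 1 and Lemma 6, with $\tau=0$, at each point of the connected set in Assumption 1(c). This gives $\hat M=M$ and a unique matching permutation at each point. The sets on which the different permutations match are relatively closed and disjoint, so a single permutation works throughout. Continuity extends the equality of spaces to all $s$. Comparing the blocks of the projectors gives $\hat k_{\pi(i),t}=k_{i,t}$.

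The two encoders at step $t$ have Jacobians with the same kernel. Each is therefore constant on the connected components of the other's level sets. The rank theorem gives a local diffeomorphism $h_{i,t}$. If both have connected level sets, these sets coincide, and $h_{i,t}$ is a diffeomorphism between their images. ∎

*Proof of Corollary 1.* Coordinate projections have connected level sets, which gives the first claim. For any family of tasks, the intersection of their spaces at step $t$ is spanned by the gradients of their common coordinates. This is true in both models. If $j$ is the only common coordinate, then some fitted coordinate has the same level sets as $s_{t,j}$.

Conversely, suppose some $j'\ne j$ belongs to every $I_{i,t}$ that contains $j$. Replace $s_{t,j}$ by $s_{t,j}+s_{t,j'}$. Each view changes by an invertible linear map, which its logit absorbs. The new model has the same distribution and index sets, but no coordinate is a function of $s_{t,j}$ alone. ∎

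### A.5 Proof of Proposition 1

1. In the first case, add $\log w_i\circ\Phi_i$ to the function of the block. In the second, multiply the success probability of the larger task by that of the smaller.

2. Take $d=2$, $T=3$, and Markov dynamics. For $i=1,2$, let task $i$ succeed with probability $\frac12e^{-(s_{1,i}-s_{3,i})^2}$. The product is $\frac14e^{-|s_1-s_3|^2}$. Rotating the coordinates at both steps by $45^\circ$ gives an equally specialized fitted model with different spaces.

3. Replace the two tasks by one that reads the union of their features and has the product of their success probabilities. The common coordinate is now counted once.

4. Kolmogorov (1957) proved that there are fixed continuous functions $\psi_{q,l}$ such that every continuous $F$ on $[0,1]^D$ has the form
$$F(x)=\sum_{q=0}^{2D}v_q\Bigl(\sum_{l=1}^D\psi_{q,l}(x_l)\Bigr)$$
with continuous $v_q$. Apply this to $\log p$, and take the $v_q$ to be bounded. Let the encoder of task $q$ at step $t$ be the part of the inner sum that belongs to that step. Use constant $b_B$ and $w_q(y)=\exp(v_q(\sum_ty_t)-C)$ with $C$ large. ∎

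### A.6 Proof of Theorem 3

Write $\mathrm{poly}$ for a quantity $CK^a$, with $C$ and $a$ depending only on the parameters listed in the theorem. Its value may change between occurrences. The true views are deterministic, and we may assume they satisfy the bounds defining $\mathcal M$. Put $m=4K$, $\tau=1/(3K)$, and $\gamma=\tau/2$.

**Step 1: marginals.** Boxes in at most $kd$ coordinates have VC dimension at most $2kd$. By the Vapnik–Chervonenkis inequality, the true model fails the test of Algorithm 1 with probability at most

$$8T^k(n+1)^{2kd}e^{-n^{1/3}/32}\le\frac1{2K}.$$

Suppose it passes and is $K$-regular. The output is then at least as specialized as the truth, and their box probabilities differ by at most $2n^{-1/3}$.

Let $|U|\le k$. By (3), the log density of any model in $\mathcal M$ is $O(K)$-Lipschitz in $s_U$. The same holds for the logarithm of its marginal on $U$. That marginal integrates to one, so its supremum and its Lipschitz constant are at most $\mathrm{poly}$. Averaging over cubes of side $n^{-1/(3kd+3)}$ gives

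$$\Delta:=\max_{|U|\le k}\|p_U-\hat p_U\|_\infty\le\mathrm{poly}\cdot n^{-1/(3kd+3)}.\tag{7}$$

**Step 2: signal on a net.** Let $\rho_i(s)$ be the smallest gap from $E_i(s)$ to the space of a term of the output. It depends only on $s_{U_i}$. It is $\alpha$-Hölder with a constant independent of $K$, by the bounds on the views.

Choose a fixed net of $\mathrm{poly}$ values of $s_{U_i}$, each at distance at least $1/\mathrm{poly}$ from the boundary. Make it fine enough that $\rho_i<\gamma$ on the net implies $\rho_i\le\tau$ everywhere.

Fix $h\le1/\mathrm{poly}$, small enough for Lemmas 2 and 3 to apply. Since $\theta\ge1/\mathrm{poly}$, Lemma 3 and a union bound show that, with probability at least $1-1/(2K)$,

$$|Y_l|\ge h^\nu/\mathrm{poly}\tag{8}$$

for every task, net point, and index $l$.

**Step 3: containment.** Suppose $\rho_i\ge\gamma$ at a net point $s_U$, where $U=U_i$. By regularity, Lemma 2 applies for every value of the other steps, with the same $l$ and the same $Y_l$. Integrate (4) over those steps:

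$$p_U(s_U)\,\bigl|\mathbb E_p[\lambda_i(s)\mid s_U]\bigr|\,|Y_l|\le\mathrm{poly}\cdot h^{\beta+\alpha}+\|\chi\|_1\Delta.$$

The first two factors are at least $1/K$, again by regularity. Together with (8), this gives

$$h^\nu\le\mathrm{poly}\cdot(h^{\beta+\alpha}+\Delta),$$

where the factor $\mathrm{poly}$ does not depend on $h$.

Since $\beta+\alpha>\nu$, we can fix $h=1/\mathrm{poly}$ in advance so that the first contribution on the right is at most $h^\nu/3$. By (7), the second is also at most $h^\nu/3$ once $n\ge CK^a$. This is a contradiction. Hence $\rho_i\le\tau$ everywhere. The gap to a block equals one, so the minimum is attained by a task.

**Step 4: matching.** Distinct true tasks have gaps at least $1/K>2\tau$, so Lemma 6 applies at every point. As in the proof of Theorem 2, connectedness of the cube makes the matching permutation constant. The matched projectors differ by at most $\tau<1$. Their blocks therefore have equal ranks, which gives $\hat k_{\pi(i),t}=k_{i,t}$. The two exceptional events have total probability at most $1/K$. ∎

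## B Supplementary Discussions

### B.1 Further Comparison with Related Works

**Tasks and selection.** The collider model and the two goals of our analysis come from Zheng et al. (2026a). The treatment of goals as selection variables comes from Zheng et al. (2024) and Qiu et al. (2024). Our results let the tasks, their features, and the selection rule all be hidden at once.

**Dependence between steps or groups.** The closest identifiability results are those of Hyvärinen & Morioka (2017) and Morioka & Hyvärinen (2024). Their log densities are sums of pairwise interactions between coordinates of invertible representations. Khemakhem et al. (2020) allow more features than dimensions, with an energy that is bilinear in the features. We allow interactions of any order, any number of features, and mixtures as well as products. Those papers give explicit conditions on individual models, so our generic statements do not formally subsume them.

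**Sparsity and roughness.** Zheng et al. (2026b) and Matthes et al. (2026) use the structure of the map from latents to observations, which is unrestricted here. Manring & Huang (2026) use source densities that are less smooth than the mixing. Our encoders may be rougher than the Gaussian perturbation, and the case $\beta=\infty$ involves no roughness.

### B.2 Origins of the Techniques

Lemma 1 is an elementary local form of paralinearization (Bony, 1981), and Lemma 2 uses the standard idea of a wavefront set. Eliminating unknown functions by differentiation goes back to Abel, and Lemma 4 constructs a common left multiple in the sense of Ore (1933). Counting parameters to exclude smooth superpositions is classical in work on Hilbert's thirteenth problem (see Vitushkin & Henkin, 1967). Our contribution is to combine these tools with the fact that each encoder sees a single step. This controls encoders that are chosen after the task functions are known.
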